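\documentclass{ifacconf}

\usepackage{amsmath,amssymb,natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ml}{\underline{\mu}}
\newcommand{\mh}{\bar{\mu}}
\newcommand{\laml}{\underline{\lambda}}
\newcommand{\lamh}{\bar{\lambda}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}

\begin{document}
\begin{frontmatter}

\title{Limits of Relative Feedback for Large Time-Varying Multi-Agent Systems with Independent Packet Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Size-independent linear matrix inequalities can certify the performance of a given linear protocol under switching topologies and packet loss, but they do not say what the best protocol could achieve.
We study this question for identical linear agents with system matrix \(A\), Gaussian disturbances and quadratic cost.
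Losses are independent, and the expected Laplacian switches arbitrarily with its non-zero eigenvalues in \([\ml,\mh]\).
Protocols may be nonlinear and may relay any amount of data, but must act on relative information.
For \(\mh-\ml\le2\), we determine the minimax cost per agent exactly in the limit of many agents.
It is finite if and only if \(\rho(A)^2<1+\ml\), and this threshold is reached even if only state differences across delivered links are measured.
In the same range, decomposable linear protocols of any order have the threshold \(1+\ml/2\) and thus need twice as many packets.
For arbitrary \(\ml\) and \(\mh\), the largest tolerable value of \(\rho(A)^2-1\) is determined up to an absolute constant.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}
For a single control loop closed over a lossy channel, it is well understood how much loss is too much.
An unstable plant has a critical transmission probability, below which the cost cannot be kept finite \citep{Sinopoli2004, Schenato2007}.
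\citet{Gupta2009} extended this to one plant whose measurements are relayed through a fixed network of erasure links.

For multi-agent systems (MASs), the emphasis has been on certificates for given protocols.
Building on the decomposable systems of \citet{Massioni2009}, \citet{Hespe2024} derived linear matrix inequalities (LMIs) that bound the \(H_2\)-norm under Bernoulli packet loss at a complexity independent of the number of agents.
\citet{Hespe2023} showed that the bounds persist if the graph switches arbitrarily within given spectral limits.
They estimated the conservatism by simulation and observed that the performance of first-order consensus deteriorates as its critical probability \(p=0\) is approached.
Their setting raises three questions that a sufficient condition cannot answer.
What is the best cost per agent that any protocol can guarantee?
What is the critical probability for general agents?
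And how much is lost by using decomposable protocols?

Existing converse results mostly fix the form of the protocol.
For static gains and single-input agents, \citet{You2011} found the exact condition for consensus on an ideal network.
\citet{Xu2020} found it for links that all fail simultaneously, whereas their necessary and sufficient condition for non-identical losses enumerates the loss patterns.
\citet{Patterson2010} computed convergence rates of linear averaging with link failures.
On ideal lattices, the limits of relative feedback were studied by \citet{Bamieh2012} for static and by \citet{Tegling2019} for first-order controllers, and \citet{Jensen2020} ask whether controllers of higher order can do better.
Closest in method are \citet{Monnoyer2020}, who bound the error of every averaging algorithm in an open MAS through the speed at which information spreads.

This paper contains three theorems.
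The first two assume that the non-zero spectrum of the expected Laplacian lies in an interval of length at most two.
Theorem~\ref{thm:minimax} gives the minimax cost of large networks over all relative protocols, together with an asymptotically optimal protocol and a worst-case network.
Theorem~\ref{thm:link} shows that the critical packet rate is the same when only instantaneous state differences are measured.
Theorem~\ref{thm:decomp} shows that decomposable protocols then lose exactly a factor of two, and that they lose at most an absolute factor in the tolerable instability for any spectral interval.
Section~\ref{sec:problem} sets up the problem, Section~\ref{sec:results} states the results, Section~\ref{sec:demo} evaluates them for first-order consensus and Section~\ref{sec:conclusions} concludes.
The theorems are proved in the appendices.

\section{Problem Setup}\label{sec:problem}
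\subsection{Notation \& Definitions}
The agents are indexed by \(\V=\{1,\dots,N\}\).
We write \(e_i\) for the unit vectors of \(\real^N\), \(\one_S\) for the indicator vector of \(S\subseteq\V\), and \(\Pi=I_N-\one\one^T/N\).
For a stacked vector \(x=(x^1,\dots,x^N)\), Kronecker products with identities are suppressed.
Thus \(\Pi x\) means \((\Pi\otimes I)x\) and \(Ax\) means \((I_N\otimes A)x\).
The average of the \(x^i\) is \(\bar x\).
Furthermore, \(\|x\|\) is the Euclidean norm, \(\|x\|_M^2=x^TMx\), \(t_+=\max(t,0)\), and \(\rho\) is the spectral radius of \(A\).

\subsection{Switching Networks with Packet Loss}
Let \(\alpha_k^{ij}=1\) if agent \(i\) receives a packet from agent \(j\ne i\) at time \(k\), and \(\alpha_k^{ij}=0\) otherwise.
The random Laplacian and its mean are
\[
    \tilde L_k=\sum_{i\ne j}\alpha_k^{ij}e_i(e_i-e_j)^T,\qquad L_k=\E\tilde L_k .
\]
The following two assumptions hold throughout.

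\begin{assum}\label{ass:loss}
    The pairs \((\alpha_k^{ij},\alpha_k^{ji})\), \(i<j\), \(k\ge0\), are mutually independent, and \(\E\alpha_k^{ij}=\E\alpha_k^{ji}=p_k^{ij}\).
\end{assum}
\begin{assum}\label{ass:spectrum}
    For given constants \(0<\ml\le\mh\), we have \(\ml\Pi\preceq L_k\preceq\mh\Pi\) for all \(k\).
\end{assum}

Any such law of the \(\alpha_k^{ij}\) is called a \emph{network}.
The probabilities may change arbitrarily with \(k\), but do not react to the states.
The model of \citet{Hespe2023} is the case in which \(p_k^{ij}=p\) on the edges of a switching graph with non-zero Laplacian eigenvalues in \([\laml,\lamh]\), so that
\begin{equation}\label{eq:special}
    \ml=p\laml,\qquad \mh=p\lamh .
\end{equation}
The complete graph with \(p_k^{ij}=\ml/N\) has \(L_k=\ml\Pi\) and is called the \emph{uniform network}.
In it, each agent receives about \(\ml\) packets per step, which is why we refer to \(\ml\) as the packet rate.
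The exact results need one more assumption, which is invoked explicitly where it is used.

\begin{assum}\label{ass:narrow}
    \(\mh-\ml\le2\).
\end{assum}

For \eqref{eq:special}, this reads \(p(\lamh-\laml)\le2\).
It also covers all networks in which each agent receives at most one packet per step on average, since one can then take \(\mh=2\).

\subsection{Agents and Relative Protocols}
The agents obey
\begin{equation}\label{eq:agents}
    x_{k+1}^i=Ax_k^i+Bu_k^i+w_{k+1}^i,\qquad x_0^i=w_0^i ,
\end{equation}
with \((A,B)\) stabilizable.
The \(w_k^i\) are zero-mean Gaussian with covariance \(W\succ0\), independent of each other and of the network.
Their contribution to the state is the \emph{free response} \(\xi_k^i=\sum_{m=0}^kA^mw_{k-m}^i\).

Agents have labels.
A packet sent at time \(k\) may contain the current state of the sender and everything that the sender knew at time \(k-1\).
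The knowledge of agent \(i\) at time \(k\) is then described by its \emph{cone} \(S_m=S_m(i,k)\), where \(S_0=\{i\}\) and
\begin{equation}\label{eq:cone}
    S_{m+1}=S_m\cup\{\,j:\alpha_{k-m}^{lj}=1\text{ for some }l\in S_m\,\}.
\end{equation}
For \(0\le m\le k\), the agent knows the links \(\alpha_{k-m}^{lj}\) with \(l\in S_m\) and the states \(x_{k-m}^j\) with \(j\in S_{m+1}\).

Without a further constraint, each agent would simply stabilize itself.
As in \citet{Bamieh2012} and \citet{Jensen2020}, we require the protocol to be blind to common motion.

\begin{defn}\label{def:relative}
    A \emph{protocol} specifies each \(u_k^i\) as a measurable function of the knowledge of agent \(i\) at time \(k\).
    It is \emph{relative} if these functions are unchanged when one and the same sequence is added to the state sequences of all agents.
    It is \emph{link-relative} if they depend on the states only through the differences \(x_t^l-x_t^j\) across known links with \(\alpha_t^{lj}=1\).
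\end{defn}

Relative protocols may compare the stored trajectories of any two agents.
Link-relative protocols describe agents that have relative sensors only.
Both may be nonlinear, time-varying and different for every agent and every \(N\).
The \emph{decomposable} protocols are the link-relative protocols
\begin{equation}\label{eq:decomp}
    \begin{bmatrix}q_{k+1}\\u_k\end{bmatrix}
    =F^dq_k+\tilde L_kF^c\begin{bmatrix}x_k\\q_k\end{bmatrix},\qquad q_0=0,
\end{equation}
where \(q_k^i\) is a controller state of any finite dimension and \(F^d,F^c\) do not depend on \(N\).
Their closed-loop matrices have the form \(I_N\otimes A^d+\tilde L_k\otimes A^c\) treated by the LMIs of \citet{Hespe2023}.

\begin{defn}\label{def:cost}
    For weights \(Q\succ0\) and \(R\succ0\), the cost per agent of a protocol on a network is
    \[
        J=\limsup_{T\to\infty}\frac1{NT}\sum_{k=0}^{T-1}\E\big[\|\Pi x_k\|_Q^2+\|u_k\|_R^2\big].
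    \]
    The minimax cost \(J_N\) is the infimum over relative protocols of the supremum of \(J\) over networks with \(N\) agents.
\end{defn}

For a linear protocol, \(NJ\) is the squared \(H_2\)-norm in its white-noise form.

\section{Optimal Robust Performance}\label{sec:results}
We first solve the minimax problem and then turn to the two smaller classes of protocols.

\subsection{The Minimax Cost}
Let \(P\) be the stabilizing solution of \(P=Q+A^TPA-K^T\Omega K\), where \(\Omega=R+B^TPB\) and \(K=\Omega^{-1}B^TPA\).
The agents enter the result through \(\tr(PW)\) and
\[
    g_m=\tr\big(K^T\Omega KA^mW(A^m)^T\big).
\]
The network enters through
\begin{equation}\label{eq:h}
    h_m=\int_0^1f_m(t)\,\frac{dt}{t},
\end{equation}
where \(f_m\) is the \(m\)-fold iterate of \(f(t)=te^{-\ml(1-t)}\).
Equivalently, \(h_m=\E[1/Z_m]\) for the branching process with \(Z_0=1\) and offspring law \(1+\mathrm{Poisson}(\ml)\).

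Given an estimate \(\hat\xi_k^i\) of \(\xi_k^i-\bar\xi_k\), consider the control law
\begin{equation}\label{eq:law}
    u_k^i=-K\big(x_k^i-\xi_k^i+\hat\xi_k^i\big).
\end{equation}
Here \(x_k^i-\xi_k^i\) is the response to the agent's own past inputs and needs no measurement.
Agent \(i\) can recompute the past inputs of the agents in its cone, and hence \(w_{k-m}^j\) for \(j\in S_{m+1}\).
It can therefore use
\begin{equation}\label{eq:average}
    \hat\xi_k^i=\sum_{m=0}^k\frac{A^m}{|S_{m+1}|}\sum_{j\in S_{m+1}}\big(w_{k-m}^i-w_{k-m}^j\big),
\end{equation}
which makes \eqref{eq:law} a relative protocol.

\begin{thm}\label{thm:minimax}
    Under Assumption~\ref{ass:narrow},
    \begin{equation}\label{eq:value}
        \lim_{N\to\infty}J_N=J^\star:=\tr(PW)+\sum_{m=0}^\infty g_mh_{m+1},
    \end{equation}
    and \(J^\star<\infty\) if and only if \(\rho^2<1+\ml\).
    The worst-case cost of the protocol \eqref{eq:law}, \eqref{eq:average} converges to \(J^\star\), and so does the least cost of a relative protocol on the uniform network.
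\end{thm}
\begin{pf}
    See Appendix~\ref{app:minimax}.
\end{pf}

\begin{rem}
    The first term in \eqref{eq:value} is the cost of centralized control, and the series is the price of the network.
    The optimal protocol uses neither \(N\) nor the probabilities.
    Since the uniform network is constant in time, switching does not increase the limiting minimax cost.
\end{rem}

\subsection{Relative Sensing and the Critical Probability}
A link-relative protocol cannot evaluate \eqref{eq:average}.
An agent typically meets another one only once, and a single state difference does not reveal the individual disturbances behind it.
The threshold is nevertheless the same.

\begin{thm}\label{thm:link}
    Let Assumption~\ref{ass:narrow} hold and \(\rho^2<1+\ml\).
    In \eqref{eq:law}, let \(\hat\xi_k^i\) be the conditional mean of \(\xi_k^i-\bar\xi_k\) given the links known to agent \(i\) and the state differences across the delivered ones.
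    This protocol is link-relative, and there are \(c\) and \(N_0\) such that \(J\le c\) on every network with \(N\ge N_0\) agents.
\end{thm}
\begin{pf}
    See Appendix~\ref{app:link}.
\end{pf}

For fixed graph bounds, this locates the critical probability.

\begin{cor}\label{cor:critical}
    Consider the model \eqref{eq:special} with \(\rho>1\) and \((\rho^2-1)(\lamh-\laml)<2\laml\).
    If \(p>(\rho^2-1)/\laml\), the protocol of Theorem~\ref{thm:link} has bounded cost, uniformly over all large \(N\) and all switching sequences.
    If \(p\le(\rho^2-1)/d\), the least cost of a relative protocol tends to infinity with \(N\) on graphs of maximum degree \(d\).
\end{cor}
\begin{pf}
    Choose \(p'\le p\) with \(p'\laml>\rho^2-1\) and \(p'(\lamh-\laml)\le2\).
    The network contains a thinned copy with probability \(p'\), and additional links can only reduce the error of the conditional mean, which is what Appendix~\ref{app:link} bounds.
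    For the converse, \(\E|S_m|\le(1+pd)^m\).
    Now apply Jensen's inequality, Lemma~\ref{lem:lower} and \eqref{eq:g}.
\end{pf}

For \([\laml,\lamh]=[d-2\sqrt d,d+2\sqrt d]\) with \(d>4\), there are arbitrarily large admissible \(d\)-regular graphs \citep{Friedman2008}, and the ratio of the two bounds on \(p\) tends to one as \(d\) grows.

\subsection{Comparison with Decomposable Protocols}
The last theorem does not need Assumption~\ref{ass:narrow}.
Define
\begin{equation}\label{eq:tau}
    \delta=\max(2,\mh-\ml),\qquad
    \tau=\frac{4\ml(\ml+\delta)}{(\delta+2)^2+8\ml}.
\end{equation}

\begin{thm}\label{thm:decomp}
    For all \(0<\ml\le\mh\), the following hold.
    \begin{enumerate}
        \item[i)] If \(\rho^2<1+\tau\), there is a decomposable protocol whose cost is bounded uniformly over all \(N\) and all networks.
        \item[ii)] If \(\rho^2>1+\ml/2\), every decomposable protocol has \(J=\infty\) on the uniform network for all large \(N\).
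        \item[iii)] If \(\rho^2>1+44\tau\), then \(\limsup_{N\to\infty}J_N=\infty\).
    \end{enumerate}
\end{thm}
\begin{pf}
    See Appendix~\ref{app:decomp}.
\end{pf}

\begin{rem}
    Under Assumption~\ref{ass:narrow}, \(\tau=\ml/2\), so i) and ii) match.
    The critical packet rate is then \(2(\rho^2-1)\) for decomposable protocols and \(\rho^2-1\) for link-relative ones.
    Neither a higher controller order nor a less conservative LMI can close this gap.
\end{rem}
\begin{rem}
    The protocols of Theorems~\ref{thm:minimax} and~\ref{thm:link} relay complete histories.
    They serve as benchmarks, and no claim is made about the packet size needed to approach them.
\end{rem}

\section{Demonstration on First-Order Consensus}\label{sec:demo}
Consider the integrators \(A=B=W=1\) that also serve as the example in \citet{Hespe2023}, here with the cost of Definition~\ref{def:cost} and under Assumption~\ref{ass:narrow}.
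The Riccati equation gives \(g_m=Q\), so \(J^\star=P+Q\sum_{m\ge1}h_m\).
For \(G(t)=-\log(1-t)\), the difference
\[
    G(t)-G(f(t))=\log\Big(1+t\,\frac{1-e^{-\ml(1-t)}}{1-t}\Big)
\]
lies between \(t\log(2-e^{-\ml})\) and \(t\ml\).
Summing along the iterates of \(f\) and integrating against \(dt/t\) yields
\[
    \frac{\pi^2}{6\ml}\le1+\sum_{m\ge1}h_m\le\frac{\pi^2}{6\log(2-e^{-\ml})}.
\]
Under heavy loss, the best possible performance is therefore
\[
    J^\star=\frac{\pi^2Q}{6\ml}+O(1),\qquad\ml\to0 .
\]

For comparison, take the consensus protocol \(u_k=-\kappa\tilde L_kx_k\) with a stabilizing gain on the uniform network.
By \eqref{eq:variance} and \eqref{eq:variance_uniform}, its stationary disagreement per agent converges to \(1/(2\kappa\ml-\kappa^2\ml(\ml+2))\) as \(N\to\infty\).
The minimum over \(\kappa\) is \(1+2/\ml\).
As \(\ml\to0\), its cost thus exceeds the optimum by a factor of at least \(12/\pi^2\approx1.22\), while the divergence like \(1/\ml\) cannot be avoided by any relative protocol.

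\section{Conclusions}\label{sec:conclusions}
We determined the minimax cost and the critical packet rate of large switching MASs with independent packet loss for \(\mh-\ml\le2\), and showed that decomposable protocols need twice that rate.
For wider spectra, the threshold was found only up to an absolute constant.
Its exact value, the exact cost of link-relative protocols and the effect of limited packet sizes remain open.

\appendix
\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}
We use throughout that the expected degrees satisfy \(\sum_jp_k^{ij}=(L_k)_{ii}\le\mh\).
If \(\rho\ge1\), an eigenvector of \(A\) for an eigenvalue of modulus \(\rho\) is not in the kernel of \(K\), because \(A-BK\) is stable.
As \(W\succ0\), there is then a constant \(c>0\) with
\begin{equation}\label{eq:g}
    g_m\ge c\rho^{2m}\quad\text{for all }m .
\end{equation}

\subsection{From Costs to Cones}
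The first two lemmas sort the disturbances by who knows them, a familiar device in decentralized control \citep{Lamperski2015}.
Both use completion of squares.
If \(d_{k+1}=Ad_k+Bv_k+\Pi w_{k+1}\) and \(d_0=\Pi w_0\), with causal and square-integrable inputs \(v_k\), then
\begin{multline}\label{eq:squares}
    \sum_{k<T}\E\big[\|d_k\|_Q^2+\|v_k\|_R^2\big]+\E\|d_T\|_P^2\\
    =(T+1)(N-1)\tr(PW)+\sum_{k<T}\E\|v_k+Kd_k\|_\Omega^2 .
\end{multline}

\begin{lem}\label{lem:upper}
    For square-integrable estimates, \eqref{eq:law} achieves
    \[
        J\le\tr(PW)+\sup_{i,k}\E\big\|K(\xi_k^i-\bar\xi_k-\hat\xi_k^i)\big\|_\Omega^2 .
    \]
    For \eqref{eq:average}, the expectation is \(\sum_{m=0}^kg_m\E[1/|S_{m+1}|-1/N]\).
\end{lem}
\begin{pf}
    Apply \eqref{eq:squares} to \(d_k^i=x_k^i-\bar\xi_k\) and \(v=u\), and note that \(\|\Pi x_k\|_Q\le\|d_k\|_Q\).
    The error of \eqref{eq:average} is \(\sum_mA^m(a_m-\bar w_{k-m})\), where \(a_m\) is the average of \(w_{k-m}^j\) over \(j\in S_{m+1}\).
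    Given the links, the vectors \(a_m-\bar w_{k-m}\) are independent with covariances \((1/|S_{m+1}|-1/N)W\).
\end{pf}

\begin{lem}\label{lem:lower}
    For each \(M\) there is a sequence \(\varepsilon_N\to0\) such that every relative protocol on every network satisfies
    \begin{multline*}
        J\ge\tr(PW)-\varepsilon_N\\
        +\liminf_{T\to\infty}\frac1{NT}\sum_{k=M}^{T-1}\sum_{i\in\V}\sum_{m=0}^M\E\frac{g_m}{|S_{m+1}(i,k)|}.
    \end{multline*}
\end{lem}
\begin{pf}
    Assume \(J<\infty\).
    Then all inputs are square-integrable and \(\liminf_T\E\|\Pi x_T\|_P^2<\infty\).
    By \eqref{eq:squares} with \(d=\Pi x\) and \(v=\Pi u\), it suffices to bound \(\E\|\Pi z\|^2/N\) from below for each \(k\ge M\), where \(z=\Omega^{1/2}(u_k+Kx_k)\).

    Condition on all links and on the disturbances before time \(k-M\), and let \(\var\) denote the trace of the conditional covariance.
    By induction on time, the inputs \(u_t^i\), \(t\le k\), depend only on the \(w_{k-m}^j\) with \(j\in S_{m+1}\).
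    Also by induction, adding a common vector to the disturbances of all agents at one time shifts all states by a common sequence and leaves all inputs unchanged.
    With the averages \(a_m\) from above, it follows that
    \[
        z^i=\Omega^{1/2}K\sum_{m=0}^MA^ma_m+\tilde z^i ,
    \]
    where \(\tilde z^i\) is a function of the deviations \(w_{k-m}^j-a_m\), \(j\in S_{m+1}\), \(m\le M\).
    As the disturbances are Gaussian, these deviations are independent of the averages.
    Hence
    \[
        \var z^i\ge\sum_{m=0}^M\frac{g_m}{|S_{m+1}|}.
    \]

    Let \(\mathcal E\) be the event that no agent has more than \(\log N\) delivered incoming or outgoing links at any of the times \(k-M,\dots,k\).
    With \(r=\lceil\log N\rceil\), a union bound gives \(\Prob(\mathcal E^c)\le2N(M+1)\mh^r/r!\to0\).
    On \(\mathcal E\), each set \(S_{M+1}(i,k)\) meets those of at most \(n=(1+\log N)^{2M+2}\) agents.
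    Agents with disjoint cones have conditionally independent \(z^i\), so \(\var\sum_iz^i\le n\sum_i\var z^i\) and
    \[
        \var(\Pi z)=\sum_i\var z^i-\frac1N\var\sum_iz^i\ge\Big(1-\frac nN\Big)\sum_i\var z^i .
    \]
    Taking expectations over \(\mathcal E\) proves the claim, since the lower bound on \(\var z^i\) is at most \(\sum_{m\le M}g_m\).
\end{pf}

\subsection{Growth of the Cones}
The next lemma is the reason why the uniform network is extremal.
Its use of a second moment follows \citet{Tanner1984}.

\begin{lem}\label{lem:step}
    Let Assumption~\ref{ass:narrow} hold, and let \(S^+\) arise from a fixed set \(S\) of size \(1\le s<N\) by one step of \eqref{eq:cone}.
    Then \(X=|S^+|-s\) is a sum of independent Bernoulli variables, and
    \[
        N-s-\E X\le\frac{N-s}{1+\ml s/N},\quad
        \Prob(X=0)\le e^{-\ml(1-1/N)} .
    \]
\end{lem}
\begin{pf}
    We drop the time index.
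    The events \(j\in S^+\), \(j\notin S\), involve disjoint sets of links and are independent.
    With \(y_j=\sum_{l\in S}p^{lj}\), we have \(\Prob(j\notin S^+)\le e^{-y_j}\).

    The matrix \(Y=L-\ml\Pi\) satisfies \(Y\one=0\) and \(Y^2\preceq2Y\).
    For \(j\notin S\), we have \((Y\one_S)_j=y_0-y_j\) with \(y_0=\ml s/N\).
    Therefore
    \[
        \sum_{j\notin S}(y_j-y_0)^2\le\|Y\one_S\|^2\le2\,\one_S^TY\one_S=2\sum_{j\notin S}(y_j-y_0).
    \]
    In particular, \(\sum_{j\notin S}y_j\ge(N-s)y_0\ge\ml(1-1/N)\), which gives the second bound.
    With \(b=1+y_0\), the inequality also reads \(\sum_{j\notin S}(y_j-b)^2\le N-s\).
    The function \(e^y((y-b)^2+1)\) has the derivative \(e^y(y-b+1)^2\ge0\), so
    \[
        \sum_{j\notin S}e^{-y_j}\le\sum_{j\notin S}\frac{(y_j-b)^2+1}{b^2+1}
        \le\frac{2(N-s)}{b^2+1}\le\frac{N-s}{b}.
    \]
\end{pf}

For large \(N\), we continue every network to negative times by the uniform one, so that \(S_m\) is defined for all \(m\).
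Let \(S_m(U)\) be the result of \eqref{eq:cone} for \(S_0=U\).
A superscript \(\mu\) on \(f_m\), \(h_m\) or \(Z_m\) means that \(\ml\) is replaced by \(\mu\).
Part~i) below is a finite-network counterpart of the harmonic moment bounds for branching processes \citep{Ney2003}.

\begin{lem}\label{lem:growth}
    Let Assumption~\ref{ass:narrow} hold.
    For all large \(N\) and all networks, the following hold with constants independent of \(N\), \(m\) and the network.
    \begin{enumerate}
        \item[i)] For \(1<\gamma<1+\ml\), there is \(c\) with
        \[\E\big[1/|S_m|-1/N\big]\le c\gamma^{-m}.\]
        \item[ii)] For \(0<\mu<\ml\), there is \(\eta>0\) such that, for all \(U\subseteq\V\) and \(0<t\le1\),
        \[\E\big[t^{|S_m(U)|};\,|S_m(U)|\le\eta N\big]\le f_m^\mu(t)^{|U|}.\]
    \end{enumerate}
\end{lem}
\begin{pf}
    A sum \(X\) of independent Bernoulli variables satisfies \(\E t^X\le e^{-(1-t)\E X}\).
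    By Lemma~\ref{lem:step},
    \[
        \E X\ge\ml s\,\frac{1-s/N}{1+\ml s/N}\ge\mu s
    \]
    if \(s\le\eta N\) and \(\eta\) is small.
    Thus \(\E t^{s+X}\le f_1^\mu(t)^s\) for such \(s\).
    As the cones are nested, ii) follows by induction.

    For i), let \(H(s)=1/s-1/N=(N-s)/(Ns)\).
    For \(s\ge2\), any Bernoulli sum \(X'\) satisfies
    \[
        \E\frac1{s+X'}=\int_0^1t^{s-1}\E t^{X'}dt\le\frac1{s-1+\E X'},
    \]
    where we used \(t\le e^{-(1-t)}\).
    Writing \(X=\sum_{j\notin S}X_j\), we obtain for \(s\ge3\)
    \begin{align*}
        \E H(s+X)&=\frac1N\sum_{j\notin S}\E[1-X_j]\,\E\frac1{s+X-X_j}\\
        &\le\frac{N-s-\E X}{N(s+\E X-2)}\le\frac s{s-2}\,H(s+\E X).
    \end{align*}
    With \(b=1+\ml s/N\), Lemma~\ref{lem:step} gives \(N-s-\E X\le(N-s)/b\) and hence \(s+\E X\ge s(1+\ml)/b\).
    Thus \(H(s+\E X)\le H(s)/(1+\ml)\), and there is \(s_0\) such that \(\E H(s+X)\le H(s)/\gamma\) for all \(s\ge s_0\).

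    For large \(N\), Lemma~\ref{lem:step} also gives \(\Prob(X=0)\le1/(1+\ml)\).
    Choose \(D>1\) with \(1/(1+\ml)+1/D\le1/\gamma\), and put \(\hat H(s)=H(s)D^{(s_0-s)_+}\).
    For \(s<s_0\), any increase of \(s\) divides \(\hat H\) by at least \(D\).
    Hence \(\E\hat H(s+X)\le\hat H(s)/\gamma\) for all \(s\), and i) holds with \(c=D^{s_0}\).
\end{pf}

We can now prove the theorem.
\begin{pf}
    On the uniform network, \(X\) is binomial with parameters \(N-s\) and \(1-(1-\ml/N)^s\), and converges to \(\mathrm{Poisson}(\ml s)\).
    Thus \(|S_m|\to Z_m\) in distribution.
    By Lemma~\ref{lem:lower}, with \(N\to\infty\) and then \(M\to\infty\), the lower limit of the least cost on this network is at least \(J^\star\).
    Jensen's inequality and Lemma~\ref{lem:growth}~i) give
    \begin{equation}\label{eq:hrate}
        (1+\ml)^{-m}\le h_m\le c\gamma^{-m},\qquad1<\gamma<1+\ml .
    \end{equation}
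    With \eqref{eq:g}, this shows that \(J^\star<\infty\) exactly if \(\rho^2<1+\ml\).

    It remains to prove the upper bound in that case.
    Integrating Lemma~\ref{lem:growth}~ii) against \(dt/t\) gives
    \[
        \E[1/|S_m|]\le h_m^\mu+1/(\eta N)
    \]
    on every network, and \(h_m^\mu\to h_m\) as \(\mu\uparrow\ml\).
    By Lemma~\ref{lem:growth}~i) with \(\gamma>\rho^2\), the series in Lemma~\ref{lem:upper} has a summable majorant that is independent of \(N\) and the network.
    The upper limit of the worst-case cost of \eqref{eq:law}, \eqref{eq:average} is therefore at most \(J^\star\).
\end{pf}

\section{Proof of Theorem~\ref{thm:link}}\label{app:link}
The estimation error is bounded by the energy of a flow, as in the electrical analogy of \citet{Barooah2007}, with exponential weights as in \citet{Lyons1990}.
The work lies in finding a flow of small energy in every network.
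Fix
\[
    \max(1,\rho^2)<\gamma<\gamma_1<\gamma_2<1+\ml .
\]
In this appendix, \(N\) is large, and the subscript \(m\) on \(\alpha\), \(p\) and \(L\) refers to time \(k-m\), called depth \(m\).
The letter \(c\) denotes constants that are independent of \(N\), the network and the horizon.

\subsection{Flows}
Call a vector \emph{admissible at depth \(m\)} if it is a linear combination of the \(e_l-e_j\) with \(l\in S_m\) and \(\alpha_m^{lj}=1\).
A \emph{flow} from \(i\) of length \(n\) is a sequence \(\phi_0=\Pi e_i,\phi_1,\dots,\phi_n\) in \(\real^N\), depending on the links, in which each \(\phi_{m+1}-\phi_m\) is admissible at depth \(m\).
Its energy is
\[
    \|\phi\|_\gamma^2=\E\sum_{m=0}^n\gamma^m\|\phi_m\|^2 .
\]
A flow of least energy is found by minimizing for each realization, and it depends only on the links at depths \(0,\dots,n-1\).
Let \(\Phi_n\) be the supremum of the least value of \(\|\phi\|_\gamma\) over all networks, agents, times and lengths up to \(n\).
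The constant flow shows that \(\Phi_n<\infty\).

Agent \(i\) can recompute the past inputs at both ends of each known delivered link.
Its measurements are thus equivalent to the differences of \(\xi\) across these links, and \(\hat\xi_k^i\) is a linear least-squares estimate that does not depend on the probabilities.
For a flow of length \(k+1\), summation by parts gives
\[
    \xi_k^i-\bar\xi_k=\sum_{m=0}^kA^m\big[(\phi_m-\phi_{m+1})^T\xi_{k-m}+\phi_{m+1}^Tw_{k-m}\big].
\]
Given all links, the first terms are linear combinations of the measurements.
Since the links are independent of the disturbances, conditioning on all of them does not change \(\hat\xi_k^i\).
The expectation in Lemma~\ref{lem:upper} is therefore at most \(\sum_mg_m\E\|\phi_{m+1}\|^2\le c\|\phi\|_\gamma^2\).
It suffices to show \(\Phi_n\le c\).

\subsection{Spreading a Mass Distribution}
\begin{lem}\label{lem:spread}
    There are constants \(\ell\) and \(\omega\) with the following property.
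    For every network and every fixed \(\pi\in\real^N\) with \(\pi\ge0\) and \(\one^T\pi\le1\), there is a row-stochastic matrix \(\Theta\), depending on \(\pi\) and the links at depths below \(\ell\), such that \(\Theta_{uv}=0\) unless \(v\in S_\ell(\{u\})\), and
    \[
        \E\big\|(\Theta^T\pi-\tfrac\omega N\one)_+\big\|^2\le\gamma_2^{-\ell}\|\pi\|^2 .
    \]
\end{lem}
\begin{pf}
    Choose \(\mu\) with \(\gamma_2<1+\mu<1+\ml\) and take \(\eta\) from Lemma~\ref{lem:growth}~ii).
    Write \(\Gamma(U)=S_\ell(U)\) and \(h=h_\ell^\mu\).
    We first show that, for \(D\subseteq\V\) and \(a>0\) with \(a|D|\le\eta N\),
    \begin{equation}\label{eq:deficiency}
        \E\max_{U\subseteq D}\big(a|U|-|\Gamma(U)|\big)\le a^2h|D| .
    \end{equation}
    The maximum is non-negative, so a maximizer has \(|\Gamma(U)|\le\eta N\).
    Moreover, \(e^{1-z}\le1/z\) gives \(e\,f_\ell^\mu(e^{-1/a})=\E e^{1-Z_\ell^\mu/a}\le ah\).
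    By Lemma~\ref{lem:growth}~ii),
    \[
        \E\max_{U\subseteq D}e^{|U|-|\Gamma(U)|/a}\le\sum_{U\subseteq D}(ah)^{|U|}\le e^{ah|D|},
    \]
    and Jensen's inequality yields \eqref{eq:deficiency}.

    Next, fix the links and let \(\Theta\) minimize the squared norm in the statement.
    Since \(t_+^2=\max_{y\ge0}(2yt-y^2)\), the minimax theorem shows that the minimum equals
    \[
        \sup_{y\ge0}\Big[2\sum_u\pi_u\min_{v\in\Gamma(\{u\})}y_v-\sum_v\Big(y_v^2+\frac{2\omega}Ny_v\Big)\Big].
    \]
    Write both sums as integrals over the level sets of \(y\).
    The set \(U\) of all \(u\) whose minimum exceeds a level \(s\) satisfies \(\Gamma(U)\subseteq\{v:y_v>s\}\).
    The supremum is thus at most
    \[
        2\int_{\omega/N}^\infty\Delta(s)\,ds,\quad
        \Delta(s)=\max_{U\subseteq\V}\Big(\sum_{u\in U}\pi_u-s|\Gamma(U)|\Big).
    \]

    Let \(r=\lceil\ell\log_2(1+\ml)\rceil\), \(\omega=2(r+1)/\eta\) and \(s=(r+1)\sigma\), so that \(\sigma\ge2/(\eta N)\).
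    Define \(D_0=\{u:\pi_u\le\sigma\}\) and \(D_j=\{u:2^{j-1}\sigma<\pi_u\le2^j\sigma\}\) for \(1\le j\le r\).
    Then
    \[
        s|\Gamma(U)|\ge\sigma\sum_{j=0}^r|\Gamma(U\cap D_j)| .
    \]
    The class \(D_0\) makes no positive contribution to \(\Delta(s)\), because \(U\subseteq\Gamma(U)\).
    For the other classes, \(2^j|D_j|\le2/\sigma\le\eta N\), so \eqref{eq:deficiency} applies with \(a=2^j\).
    Hence
    \[
        \E\Delta(s)\le\sum_{u:\,\pi_u>2^r\sigma}\pi_u+\frac{4h}\sigma\sum_{u:\,\sigma<\pi_u\le2^r\sigma}\pi_u^2 .
    \]
    Integration bounds the expected minimum by
    \[
        2(r+1)\big(2^{-r}+4hr\log2\big)\|\pi\|^2 .
    \]
    By \eqref{eq:hrate} with \(\mu\) in place of \(\ml\), the factor in front of \(\|\pi\|^2\) is below \(\gamma_2^{-\ell}\) for large \(\ell\).
\end{pf}

\subsection{Construction of the Flow}
\begin{pf}
    We build a flow from three parts.
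    The first spreads the unit mass at \(i\) until it is flat, the second averages the flat mass with the expected Laplacian, and the third corrects for the randomness of the links.

    \emph{Spreading.}
    Start with \(\pi_0=e_i\) and divide the depths into blocks of length \(\ell\).
    In each block, apply Lemma~\ref{lem:spread} to the current vector \(\pi\), and move the mass \(\pi_u\Theta_{uv}\) from \(u\) to \(v\) along a chain of delivered links.
    At the end of the block, remove the entrywise minimum of \(\Theta^T\pi\) and \(\omega/N\).
    Let \(r_m\) be the vector removed at depth \(m\), which is zero inside the blocks, and let \(\pi_m\) be the mass that remains.
    Then \(\pi_m\) is supported in \(S_m\), the vector \(\pi_{m+1}+r_{m+1}-\pi_m\) is admissible at depth \(m\), and \(r_m\) depends only on depths below \(m\).

    At the ends of the blocks, \(\E\|\pi_m\|^2\le\gamma_2^{-m}\).
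    During a block, the mass is dominated entrywise by the image of its initial value under the product of the independent matrices \(I+\mathcal A_m^T\), where \(\mathcal A_m=[\alpha_m^{lj}]\).
    For fixed \(z\), separating mean and variance gives \(\E\|(I+\mathcal A_m^T)z\|^2\le((1+\mh)^2+\mh)\|z\|^2\).
    Consequently, for all \(m\),
    \begin{equation}\label{eq:pi}
        \E\|\pi_m\|^2\le c\gamma_2^{-m},\quad
        \E\|r_m\|^2\le c\min\big(N^{-1},\gamma_2^{-m}\big).
    \end{equation}

    \emph{Averaging.}
    Let \(\beta=1/(\ml+2)\) and
    \[
        L_m^S=\sum_{l<j,\ l,j\in S_m}p_m^{lj}(e_l-e_j)(e_l-e_j)^T .
    \]
    Define \(\tilde L_m^S\) in the same way with \(\alpha_m^{lj}\) in place of \(p_m^{lj}\).
    Put \(\psi_0=0\) and
    \[
        \psi_{m+1}=(I-\beta L_m^S)\psi_m+\Pi r_{m+1}.
    \]
    Then \(\one^T\psi_m=0\), and \(\psi_m\) depends only on depths below \(m\).
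    Since \(\beta\mh\le1\), the matrix \(I-\beta L_m^S\) is stochastic, so \(\|\psi_m\|_\infty\le m\omega/N\).

    The difference \(L_m-L_m^S\) is a Laplacian of norm at most \(1/\beta\) and of total edge weight at most \((N-|S_m|)/\beta\).
    Thus
    \begin{align*}
        \|\beta(L_m-L_m^S)\psi_m\|^2&\le\beta\psi_m^T(L_m-L_m^S)\psi_m\\
        &\le4\|\psi_m\|_\infty^2(N-|S_m|).
    \end{align*}
    On the range of \(\Pi\), the matrix \(I-\beta L_m\) has norm at most \(\theta=2/(\ml+2)\), and \(\theta^2<1/(1+\ml)\).
    Therefore
    \[
        \|\psi_{m+1}\|\le\theta\|\psi_m\|+\frac{2m\omega}N\sqrt{N-|S_m|}+\|r_{m+1}\| .
    \]
    We have \((N-|S_m|)/N^2\le\min(1/N,1/|S_m|-1/N)\).
    By Lemma~\ref{lem:growth}~i) and \eqref{eq:pi}, both forcing terms thus have second moments at most
    \[
        c(m+1)^2\min\big(N^{-1},\gamma_2^{-m}\big)\le cN^{-2\varepsilon}\gamma_1^{-m},
    \]
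    where \(\varepsilon>0\) is chosen with \(\gamma_2^{1-2\varepsilon}>\gamma_1\).
    As \(\theta^2<1/\gamma_1\), Minkowski's inequality gives
    \begin{equation}\label{eq:psi}
        \E\|\psi_m\|^2\le cN^{-2\varepsilon}\gamma_1^{-m}.
    \end{equation}

    \emph{Correction.}
    The vector \(\tilde L_m^S\psi_m\) is admissible at depth \(m\), and
    \[
        \beta(L_m^S-\tilde L_m^S)\psi_m=\sum_{l<j,\ l,j\in S_m}b_m^{lj}(e_l-e_j)
    \]
    with \(b_m^{lj}=\beta(p_m^{lj}-\alpha_m^{lj})(\psi_m^l-\psi_m^j)\).
    For \(m<n\), let \(\phi_t^{l,m}\), \(m<t\le n\), be a flow of least energy that starts from agent \(l\) at depth \(m+1\).
    It depends only on depths above \(m\) and satisfies \(\E\sum_t\gamma^t\|\phi_t^{l,m}\|^2\le\gamma^{m+1}\Phi_n^2\).
    If \(l\in S_m\), its increments are also admissible for \(i\).
    Set \(\chi_t^m=0\) for \(t\le m\), and otherwise
    \[
        \chi_t^m=\sum_{l<j,\ l,j\in S_m}b_m^{lj}\big(\phi_t^{l,m}-\phi_t^{j,m}\big).
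    \]
    Given the links at all depths other than \(m\), the \(b_m^{lj}\) are independent and centred, and their variances sum to at most \(\beta^2\psi_m^TL_m\psi_m\le\|\psi_m\|^2\).
    Hence
    \begin{equation}\label{eq:chi}
        \|\chi^m\|_\gamma^2\le4\gamma^{m+1}\Phi_n^2\,\E\|\psi_m\|^2 .
    \end{equation}

    Finally, let
    \[
        \phi_t=\Pi\pi_t+\psi_t+\sum_{m<t}\chi_t^m .
    \]
    Then \(\phi_0=\Pi e_i\).
    Since \(\chi_{t+1}^t=\beta(L_t^S-\tilde L_t^S)\psi_t\), the increment \(\phi_{t+1}-\phi_t\) equals
    \[
        (\pi_{t+1}+r_{t+1}-\pi_t)-\beta\tilde L_t^S\psi_t+\sum_{m<t}(\chi_{t+1}^m-\chi_t^m),
    \]
    which is admissible at depth \(t\).
    So \(\phi\) is a flow.
    By \eqref{eq:pi}--\eqref{eq:chi} and the triangle inequality, \(\|\phi\|_\gamma\le c+cN^{-\varepsilon}\Phi_n\).
    Shorter flows are obtained by truncation, so \(\Phi_n\le c+cN^{-\varepsilon}\Phi_n\).
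    As \(\Phi_n\) is finite, \(\Phi_n\le2c\) for all \(n\) once \(cN^{-\varepsilon}\le1/2\).
\end{pf}

\section{Proof of Theorem~\ref{thm:decomp}}\label{app:decomp}
For a random stacked vector \(z\), let \(\Sigma(z)=\sum_i\E[z^i(z^i)^T]\).
The fluctuation \(E_k=\tilde L_k-L_k\) is the sum over \(i<j\) of the independent centred matrices
\[
    \big((\alpha_k^{ij}-p_k^{ij})e_i-(\alpha_k^{ji}-p_k^{ij})e_j\big)(e_i-e_j)^T .
\]
As in \citet{Hespe2023}, this gives
\begin{equation}\label{eq:variance}
    \E[E_k^TE_k]\preceq2L_k .
\end{equation}
A vector with two non-zero entries satisfies \(\|\Pi z\|^2\ge(1-2/N)\|z\|^2\).
On the uniform network, we therefore also have
\begin{equation}\label{eq:variance_uniform}
    \E[E_k^T\Pi E_k]\succeq v_N\Pi,\quad v_N=2\ml\Big(1-\frac{\ml}N\Big)\Big(1-\frac2N\Big).
\end{equation}

\begin{pf}
    \emph{Part i).}
    We use an observer-type protocol \citep[cf.][]{Li2010} with \(\beta=2/(2\ml+\delta+2)\):
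    \begin{gather*}
        d_k=q_k+\beta\tilde L_k(x_k-q_k),\\
        u_k=-Kd_k,\qquad q_{k+1}=(A-BK)d_k .
    \end{gather*}
    It has the form \eqref{eq:decomp}, and \(z_k=\Pi(x_k-q_k)\) obeys
    \[
        z_{k+1}=A\Pi(I-\beta\tilde L_k)z_k+\Pi w_{k+1}.
    \]
    The convex function \((1-\beta\mu)^2+2\beta^2\mu\) equals \(1/(1+\tau)\) at both \(\mu=\ml\) and \(\mu=\ml+\delta\).
    By \eqref{eq:variance},
    \[
        \Sigma(z_{k+1})\preceq(1+\tau)^{-1}A\Sigma(z_k)A^T+NW .
    \]
    Hence \(\sup_k\E\|z_k\|^2=O(N)\) if \(\rho^2<1+\tau\).
    Now \(d_k=(A-BK)d_{k-1}+\beta\tilde L_kz_k\) is a stable filter whose input has second moment \(O(N)\).
    The same bound thus holds for \(d_k\), \(q_k\), \(u_k\) and \(\Pi x_k=z_k+\Pi q_k\).

    \emph{Part ii).}
    This is a signal-to-noise argument of the kind used by \citet{Elia2005}.
    Let \(\Sigma_k=\Sigma(\Pi(x_k,q_k))\) and \(\bar A=A^d+\ml A^c\).
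    By \eqref{eq:variance_uniform} and completion of squares,
    \begin{align*}
        \Sigma_{k+1}&\succeq\bar A\Sigma_k\bar A^T+v_NA^c\Sigma_k(A^c)^T\\
        &\succeq\vartheta_NA^d\Sigma_k(A^d)^T,\qquad\vartheta_N=\frac{v_N}{\ml^2+v_N}.
    \end{align*}
    We have \(\Sigma_0=(N-1)\diag(W,0)\), and by \eqref{eq:decomp}, \(A^d\) maps \((x,0)\) to \((Ax,0)\).
    So \(\Sigma(\Pi x_k)\succeq\vartheta_N^kA^kW(A^k)^T\).
    Since \(\vartheta_N\to1/(1+\ml/2)\), this grows exponentially for large \(N\).

    \emph{Part iii).}
    The lower bound in Appendix~\ref{app:minimax} uses only the uniform network, so \(J_N\to\infty\) whenever \(\rho^2-1\ge\ml\).
    This settles the case \(\delta=2\).
    Otherwise, let \(\kappa=\mh/\ml\).
    From \((\delta+2)^2\le4\delta^2\), we get
    \[
        \frac1\tau\le\frac{(\kappa-1)^2}\kappa+\frac2{\ml}.
    \]
    If \(44\tau<\rho^2-1<\ml\), it follows that
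    \begin{equation}\label{eq:remaining}
        \rho^2-1>\frac{42\kappa}{(\kappa-1)^2}.
    \end{equation}
    We construct networks with slowly growing cones in two cases.

    Let \(\kappa<7\) and \(D=\lceil4(\kappa+1)^2/(\kappa-1)^2\rceil\).
    Then \(D(\kappa-1)^2\le5\kappa^2+6\kappa+5<42\kappa\), so \(\rho^2>D+1\).
    By \citet{Friedman2008}, for every large even \(n\) there is a \(D\)-regular graph on \(n\) vertices whose adjacency eigenvalues, apart from the largest, have modulus at most \(2\sqrt D\).
    Let \(\mu_0=(\ml+\mh)/2\), replace each vertex by \(b=\lceil\mu_0\rceil\) agents, and link agents at adjacent vertices with probability \(\mu_0/(Db)\).
    On the range of \(\Pi\), the eigenvalues of \(L_k\) are within \(2\mu_0/\sqrt D\le(\mh-\ml)/2\) of \(\mu_0\), so Assumption~\ref{ass:spectrum} holds.
    As \(|S_m|\le b(D+1)^m\), Lemma~\ref{lem:lower} and \eqref{eq:g} show that \(J_N\to\infty\) along \(N=nb\).

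    Let \(\kappa\ge7\) and \(\epsilon=4/(\kappa-3)\le1\).
    Then \((1+\epsilon)^2-1\le3\epsilon\le16\kappa/(\kappa-1)^2\), so \(\rho>1+\epsilon\) by \eqref{eq:remaining}.
    Put \(s_0=\lceil2\ml/\epsilon\rceil\) and \(s_{m+1}=\lceil(1+\epsilon)s_m\rceil\), which gives \(s_m=O((1+\epsilon)^m)\).
    Fix \(M\), form \(\lfloor N/s_{M+1}\rfloor\) disjoint groups of \(s_{M+1}\) agents, and choose in each group nested sets \(U_0\subset\dots\subset U_{M+1}\) with \(|U_m|=s_m\).

    For \(m\le M\), write \(s=s_m\) and \(s'=s_{m+1}-s_m\ge\epsilon s\).
    Let \(L'\) be the Laplacian of the graph that, within each group, joins every agent of \(U_m\) to every agent of \(U_{m+1}\setminus U_m\).
    Let \(L''\) be that of the complete graph on the set \(O\) of agents lying in none of the sets \(U_m\).
    Define
    \[
        L^{(m)}=\ml\Big(\frac2{s'}L'+\frac{1+2s/s'}{|O|}L''\Big).
    \]
    Its weights are at most one for large \(N\), and its norm is at most \(\ml(3+4s/s')\le\mh\).
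    For the lower bound, shift \(z\in\real^N\) to have zero mean on \(O\), so that \(z^TL''z=|O|\sum_{j\in O}z_j^2\).
    For \(l\in U_m\), average \(z_l^2\le2(z_l-z_j)^2+2z_j^2\) over \(j\in U_{m+1}\setminus U_m\) in the same group.
    Summing over \(l\) and adding the squares on \(O\) gives \(\ml\|\Pi z\|^2\le\ml\|z\|^2\le z^TL^{(m)}z\).

    Use \(L_k=L^{(m)}\) when \(k\equiv-m\) modulo \(M+1\).
    For \(k\equiv0\) and \(i\in U_0\), we then have \(S_m\subseteq U_m\) for \(m\le M+1\).
    Keeping only these terms with \(m=M\) in Lemma~\ref{lem:lower} gives
    \[
        \liminf_{N\to\infty}J_N\ge\frac{s_0\,g_M}{(M+1)s_{M+1}^2}.
    \]
    By \eqref{eq:g} and \(\rho>1+\epsilon\), the right-hand side is unbounded in \(M\).
\end{pf}

\end{document}
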